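# Telling a synapse from common input in the spike trains of two integrate-and-fire neurons with slow synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlation between two spike trains can come from a synapse or from input that the cells share. We prove that these causes can be separated, using only the two trains, when the ratio $\varepsilon=\tau_m/\tau_s$ of the membrane and synaptic time constants is small. The recorded cells are one-variable integrate-and-fire neurons with unknown equations. They lie in an unobserved recurrent network of any size, made of arbitrary neurons and driven by nonstationary stimuli and common noise. We assume that all inputs are slowly filtered, that every cell has some private noise, that the recorded drives and the total presynaptic output obey fixed bounds, and that the pair fires in the chosen ranges of rates during a positive fraction of the recording time $t_{\rm rec}$. A crosscorrelogram weighted by differences of successive interspike intervals then isolates the direct synapse, with an error of order $(\tau_s/t_{\rm rec})^{1/2}+\varepsilon^{1/3}\log(1/\varepsilon)$. It gives the synaptic efficacy to any prescribed tolerance as this error vanishes, and with this very error if the chosen presynaptic intervals are long enough. The first error term cannot be improved, even by recording intracellularly from the whole network. The same interval differences give the fraction of common noise, with error $O(\sqrt\varepsilon)$, from one recording of duration $\tau_s$.

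---

Crosscorrelograms are recorded in order to learn how neurons interact, but their interpretation has been ambiguous since their introduction [1]. A peak can be produced by a synapse, by unobserved common input, or by slow covariations of excitability [2]. In strongly recurrent circuits, standard methods report connections that do not exist [3]. Rigorous estimators are available when the effect of the synapse is assumed to be faster than the background, and background spikes are assumed to be locally uniform [4]. Connections can also be extracted by expansions for large, stationary, asynchronous networks [5], or for weak coupling and a fitted model [6]. These results do not cover a synapse of order one that is as slow as the hidden input with which it competes.

Moreno-Bote and Parga [7], extending their adiabatic approximation [8], computed the correlograms of two unconnected leaky integrate-and-fire (LIF) neurons with slow synapses. They treated each cell as a periodic oscillator whose initial phase has been forgotten. They also proposed to read the fraction of common noise from a calibration curve, which requires known neurons and no connection between them.

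In this Letter we show that the forgetting of the phase is a randomized experiment which the network performs on itself. Private noise randomizes the phase of a neuron in a time of order $\tau_m^{2/3}\tau_s^{1/3}$. The other neurons, listening through slow and noisy synapses, learn almost nothing in so short a time. To leading order, only a direct synapse can therefore make the drive of a second cell depend on that phase. For one-variable integrate-and-fire cells, under assumptions (A1)–(A3) below, we turn this into a statistic from which the hidden network drops out (Theorem 1). When the pair is active during a positive fraction of the time, we obtain estimators of the synaptic efficacy (Theorem 2) and of the fraction of common noise (Theorem 3). They use no knowledge of the neuron equations.

**The neuron and network models.** Time is measured in units of $\tau_m$. The network starts at time $-1/\varepsilon$. It is recorded on $[0,L]$, with margins of fixed length, so that $\varepsilon L=t_{\rm rec}/\tau_s$. Neuron $k=1,\dots,N$ has spike train $\mathcal S_k$ and current

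$$dI_k=\varepsilon\beta_k\,dt+\sqrt\varepsilon\,dM_k,\qquad \beta_k(t)=-I_k(t)+\mu_k(t)+\sum_l\sum_{s\in\mathcal S_l}w_{kl}(t-s).\tag{1}$$

The variance of the current stays fixed as $\varepsilon\to0$, as in the expansion of [7], whose small parameter is $\sqrt\varepsilon$. The pulses $w_{kl}$ are bounded and supported in $[d,a]$, with $d>0$. Only the bound $a$ is known to the observer. A spike of neuron $l$ thus raises $I_k$ by about $\varepsilon\int w_{kl}$, and the increment decays with time constant $\tau_s$.

The noise is $M_k=\sigma_kB_k+B_k^c$, with $\sigma_k>0$. The private noises $B_k$ are independent standard Brownian motions. They are independent of an *external* filtration $\mathcal E_t$, which carries the initial conditions, the stimuli $\mu_k(t)$ and the common noise $B^c$. The latter is an $\mathcal E_t$-Brownian motion with any covariance matrix. The stimuli are progressively measurable and locally integrable, and they may depend on the common noise. We write $\mathcal F_t$ for the history of all these variables, and $c_{kl}$ for the covariance of $M_k$ and $M_l$ per unit time.

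Neurons 1 and 2 are recorded. Their potentials obey

$$\dot V_k=F_k(V_k,I_k),$$

with threshold $\Theta_k$, reset $H_k<\Theta_k$ and refractory period $r_k\ge0$. Here $F_k$ is smooth, $\partial_IF_k>0$ for $V\le\Theta_k$, and solutions do not escape to $-\infty$ in finite time. The leaky, perfect, quadratic and exponential models are included, and the two cells may differ. A frozen current $x$ in the open set $U_k=\{x:\min_{[H_k,\Theta_k]}F_k(\cdot,x)>0\}$ produces the interspike interval (ISI)

$$T_k(x)=r_k+R_k(H_k,x),\qquad R_k(V,x)=\int_V^{\Theta_k}\frac{dv}{F_k(v,x)}.$$

We have $T_k'<0$, and we put $\nu_k=1/T_k$. The observer chooses ranges of ISIs $\Pi_1=[p_-,p_+]\subset T_1(U_1)$ and $\Pi_2=[q_-,q_+]\subset T_2(U_2)$, both of positive length. Outside these ranges the cells may do anything, including falling silent.

Neurons $3,\dots,N$ are hidden. Their spikes up to time $t$ may be *any* measurable function of $\mathcal E_t$ and of the currents $I_2,\dots,I_N$ up to time $t$. We only require that continuous currents give finitely many spikes in finite time. Since $d>0$, the system is solved uniquely, path by path, in steps of length $d$.

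The synapse of interest is $w=w_{21}$, with weight $W=\int w$. The rest of the drive of neuron 2 is the background

$$b(t)=\beta_2(t)-\sum_{s\in\mathcal S_1}w(t-s).$$

We assume that, for a constant $\Lambda$,

- **(A1)** $\sigma_1\ge1/\Lambda$, and $1/\Lambda\le c_{kk}\le\Lambda$ for $k=1,2$;
- **(A2)** $\sum_{k\ne1}\|w_{k1}\|_\infty^2/\sigma_k^2\le\Lambda$;
- **(A3)** $\mathbb E[\beta_1(t)^4+\beta_2(t)^4+b(t)^4]\le\Lambda$ for all $t$.

The pair studied in [7] satisfies these conditions when its noise is not entirely common. Assumption (A2) allows a few targets with weights of order one, or $N$ targets with weights of order $N^{-1/2}$. Feedback from neuron 2 to neuron 1 is allowed. We assume no stationarity, and the background need not be slow.

Constants $C$ depend only on $\Lambda$, $a$, the two recorded models, the ranges $\Pi_k$ and the filters chosen below. They do not depend on $\varepsilon$, $L$, $N$, $d$ or the hidden neurons. We take $\varepsilon$ below a constant of the same kind. We write $\|\cdot\|_p$ for $L^p$ norms of random variables and use standard stochastic calculus [9].

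**The interval differences.** We first collect three facts about a recorded neuron, omitting its index. Let $J^j$, $j=1,2,3$, be the closed $j\eta$-neighborhood of $T^{-1}(\Pi)$. Fix $\eta>0$ so small that $J^3\subset U$, that $2T<3\max\Pi$ on $J^3$, and that $T(x)\le2T(x')$ for $x,x'\in J^3$ with $|x-x'|\le\eta$.

(i) If an ISI has length $p\in\Pi$, the current takes the value $T^{-1}(p)$ during it. This follows by comparison with the neurons driven by the largest and the smallest current of that interval.

(ii) Once $V\ge H$, this remains true while the current stays in $U$. If the current also stays in $J^3$ and within $\omega$ of some $x\in J^3$, the neuron runs along the frozen orbit of $x$ at speed $1+O(\omega)$. Indeed, this speed is $F(V,I)/F(V,x)$, or 1 during the refractory period.

(iii) The oscillation of $I$ over a fixed interval of length $\ell\in[1,3/\varepsilon]$ has $L^4$ norm at most $C\sqrt{\varepsilon\ell}$, by (A1), (A3) and Doob's inequality.

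Put $h=1+a+3p_++3q_+$. For an integer $m\ge0$, let $\omega_m$ be the sum of the oscillations of $I_1$ and $I_2$ on $[m-h,m+h]$. Call $m$ *calm* if $\omega_m\le\eta$. By (iii),

$$\|\omega_m\|_4\le C\sqrt\varepsilon,\qquad \mathbb P(m\text{ is not calm})\le C\varepsilon^2.\tag{2}$$

To each spike $t_n$ we attach the difference of the next two ISIs,

$$D_n=t_{n+2}-2t_{n+1}+t_n,$$

set to zero unless $t_{n+2}-t_n\le3\max\Pi$. This quantity has an exact representation. Let $\rho(t)$ be the remaining refractory time. Then $\rho+R(V,I)$ equals $T(I)$ just after a spike and zero just before the next one. At frozen current it decreases at unit speed. While the current stays in $J^3$, Itô's formula therefore gives

$$t_{n+1}-t_n=T(I(t_n))+\int_{t_n}^{t_{n+1}}\Big(R_x\,dI+\tfrac12R_{xx}\,d\langle I\rangle\Big).$$

We subtract two consecutive identities and apply Itô's formula to $T(I)$, obtaining

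$$D_n=\int\Big(\kappa_n\,dI+\tfrac12\tilde\kappa_n\,d\langle I\rangle\Big),\qquad
\kappa_n=\begin{cases}T'(I)-R_x(V,I)&\text{on }(t_n,t_{n+1}],\\ R_x(V,I)&\text{on }(t_{n+1},t_{n+2}],\\0&\text{elsewhere.}\end{cases}\tag{3}$$

The process $\tilde\kappa_n$ is defined in the same way with second derivatives. We set both processes to zero from the first time $t\ge t_n$ at which $I$ is outside the interior of $J^3$. They are then bounded and predictable, their supports have length at most $h$, and at any time at most two of the $\kappa_n$ are nonzero.

Now let $t_n$ be the spikes of neuron 2, and put $Q_n=t_n-t_{n-1}$. For $q\in\Pi_2$, let $K_q(u)$ be the value of $\kappa_n(t_n+u)$ when the current is frozen at $x=T_2^{-1}(q)$. This is a nonpositive tent supported on $[0,2q]$. It is continuous and piecewise smooth, hence Lipschitz in $(u,q)$. Since $K_q(u)+K_q(u+q)=T_2'(x)$ on $[0,q]$,

$$\int K_q=qT_2'(x)=-q^3\nu_2'(x).\tag{4}$$

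Suppose that $t_n\in[m,m+1)$, that $Q_n\in\Pi_2$ and that $m$ is calm. Facts (i) and (ii) give $\kappa_n(t_n+u)=K_{Q_n}(u)+O(\omega_m)$ for all $u$. They also give $\frac12c_{22}\int\tilde\kappa_n\,dt=\bar K(Q_n)+O(\omega_m)$, where $\bar K$ is the bounded function obtained at frozen current. Thus

$$D_n=\sqrt\varepsilon\int\kappa_n\,dM_2+\varepsilon\int K_{Q_n}(u)\,\beta_2(t_n+u)\,du+\varepsilon\bar K(Q_n)+O\Big(\varepsilon\omega_m\Big[1+\int_m^{m+h}|\beta_2|\Big]\Big).\tag{5}$$

The first term contains the common noise and is the largest, but its mean given the past at $t_n$ is zero. The second contains the synapse and the background, which have the same size. It remains to separate these two.

**The randomization of the phase.** At time $t$, let $P(t)$ be the last complete ISI of neuron 1. Let $\theta(t)$ be the time since its last spike, divided by $P(t)$. Both are observable.

A *phase filter* is a Lipschitz function $g(\theta,p,q)$ that has period one and zero mean in $\theta$, and vanishes unless $(p,q)\in\Pi_1\times\Pi_2$. For any function of these variables we write

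$$g[t,q]=g(\theta(t),P(t),q)\,\mathbf 1\{\theta(t)\le2\},$$

with value zero if the intervals involved do not yet exist. We introduce the scales

$$\delta=\varepsilon^{-1/3}\log^{1/2}(1/\varepsilon),\qquad\gamma=\varepsilon\delta^2=\varepsilon^{1/3}\log(1/\varepsilon).$$

They satisfy $\sqrt{\varepsilon\delta}\le\gamma$ and $\varepsilon\delta^3=\log^{3/2}(1/\varepsilon)$.

We must set aside the moments at which neuron 1 resumes firing. Call one of its spikes an *onset* if $I_1\in J_1^1$ at that spike, and $V_1<H_1$ at some time since the previous spike (or since the start, if there is none). Let $O_m$ be the event that $[m-\delta,m+1]$ contains an onset.

By (ii), between two onsets the current passes from $J_1^1$ to the boundary of $J_1^2$. During each such passage, either $\varepsilon\int|\beta_1|\ge\eta/2$, or the increment of $\sqrt\varepsilon M_1$ has square at least $\eta^2/4$. By (A3) and optional stopping, the expected number of passages up to time $L+1$ is at most $C\varepsilon L$ when $L\ge1/\varepsilon$. Hence

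$$\sum_{0\le m\le L}\mathbb P(O_m)\le C\varepsilon\delta L,\qquad\sum_{0\le m\le L}\mathbb P(O_m)^{1/2}\le C\gamma L.\tag{6}$$

Fix $m$ and put $s=m-\delta$. Call a random variable *blind* if it is a measurable function of $\mathcal F_s$, of $\mathcal E_\infty$, and of the currents $I_2,\dots,I_N$ up to time $m+h$. Up to that time, the spikes of neurons $2,\dots,N$ and the background $b$ are blind. Blind variables are influenced by neuron 1 through its synapses. Nevertheless they are almost independent of its phase.

**Lemma.** *Let $g$ be a phase filter. Let $\tau\in[m,m+1]$, $Q$ and $G$ be blind, with $\|G\|_2\le1$. Then*

$$\mathbb E\,\big|\mathbb E\big[G\,g[\tau,Q]\,\big|\,\mathcal F_s\big]\big|\le C\gamma+C\,\mathbb P(O_m)^{1/2}.$$

*Proof.* The sign of the conditional expectation is blind and can be absorbed into $G$. It is therefore enough to bound $|\mathbb E\,G\,g[\tau,Q]|$.

*Step 1: a Gaussian expression for the phase.* Put $x=I_1(s)$ and

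$$A=\{x\in J_1^1,\ V_1(s)\ge H_1\}\in\mathcal F_s.$$

Let $\bar\omega$ be the oscillation of $I_1$ on $[s,m+h]$, and let $\Omega=\{\bar\omega\le\eta\}$. By (iii), $\|\bar\omega\|_4\le C\sqrt{\varepsilon\delta}$ and $\mathbb P(\Omega^c)\le C\gamma^4$. On $A$, let $\zeta$ be the first exit of $I_1$ from the interior of $J_1^3$ after $s$, capped at $m+h$. Off $A$, put $\zeta=s$. Note that $\zeta=m+h$ on $A\cap\Omega$.

On $A$, for $s\le t\le\zeta$, define

$$\varphi(t)=\#(\mathcal S_1\cap(s,t])-\frac{\rho_1(t)+R_1(V_1(t),I_1(t))}{T_1(I_1(t))}.$$

This process is continuous at the spikes. Itô's formula gives $d\varphi=\nu_1(I_1)\,dt+f\,dI_1+\tilde f\,d\langle I_1\rangle$, with bounded predictable $f$ and $\tilde f$. The supremum of the integral of the last two terms has $L^2$ norm at most $C\sqrt{\varepsilon\delta}$.

In the first term we expand $\nu_1$ around $x$. The quadratic remainder contributes $O(\delta\bar\omega^2)$, and the drift of $I_1$ contributes $O(\varepsilon\delta\int_s^{m+1}|\beta_1|)$. Both have $L^2$ norm at most $C\varepsilon\delta^2$. On $A\cap\Omega$, up to an error of $L^2$ norm $C\gamma$, the phase $\varphi(\tau)$ therefore equals

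$$\varphi^*=\varphi(s)+\nu_1(x)(\tau-s)+\sqrt\varepsilon\,\nu_1'(x)\int_s^\tau\big(M_1(u)-M_1(s)\big)\,du.\tag{7}$$

On the same event, (ii) and the choice of $\eta$ give $P(\tau)=T_1(x)+O(\bar\omega)$, $\theta(\tau)\le2$, and $\theta(\tau)=\varphi(\tau)+O(\bar\omega)$ modulo one.

Now suppose that $g[\tau,Q]\neq0$ on $\Omega\setminus A$. By (i), the current stays in $J_1^1$ throughout $[s,m+h]$. Hence $V_1(s)<H_1$, the first spike after $s$ is an onset, and $O_m$ occurs. With $g^*=\mathbf 1_A\,g(\varphi^*,T_1(x),Q)$, we conclude that

$$\|g[\tau,Q]-g^*\|_2\le C\gamma+C\,\mathbb P(O_m)^{1/2}.\tag{8}$$

*Step 2: cutting the outputs of neuron 1.* For $k\ne1$ put

$$u_k(t)=\frac{\sqrt\varepsilon}{\sigma_k}\,\mathbf 1\{s<t\le\zeta\}\sum_{s'\in\mathcal S_1,\ s'>s}w_{k1}(t-s'),\qquad\tilde B_k=B_k+\int u_k\,dt.$$

Between $s$ and $\zeta$, the ISIs of neuron 1 are at least $\min_{J_1^3}T_1$. Each sum thus has a bounded number of nonzero terms, and (A2) gives the sure bound $\int\sum_ku_k^2\,dt\le C\varepsilon\delta$.

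The private noises remain Brownian motions in the filtration $\mathcal F_t\vee\mathcal E_\infty$. We apply Girsanov's theorem in this filtration, with density

$$Z=\exp\Big(-\sum_{k\neq1}\int u_k\,dB_k-\tfrac12\sum_{k\ne1}\int u_k^2\,dt\Big),\qquad\|Z-1\|_2^2\le e^{C\varepsilon\delta}-1\le C\gamma^2.$$

Under $\mathbb P'=Z\,\mathbb P$, the increments of $B_1$ after $s$ are Brownian and independent of

$$\mathcal G=\mathcal F_s\vee\mathcal E_\infty\vee\sigma(\tilde B_k:k\ne1).$$

Consider the *cut network*. It consists of neurons $2,\dots,N$, continued from time $s$ with noises $\tilde B_k$ and with all later spikes of neuron 1 deleted. Its currents are $\mathcal G$-measurable. The shift of the noises replaces the deleted pulses exactly, so by pathwise uniqueness these currents equal the true ones up to $\zeta$.

Let $\tilde\tau,\tilde Q,\tilde G$ be our blind variables evaluated on the cut network. They equal $\tau,Q,G$ on $A\cap\Omega$. Let $\tilde g$ be $g^*$ with $(\tau,Q)$ replaced by $(\tilde\tau,\tilde Q)$. Let $G^\flat$ be $\mathbf 1_A\tilde G$ clipped to $[-1/\gamma,1/\gamma]$. Then

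$$\|G^\flat\|_2\le1+\gamma^{-1}\mathbb P(\Omega^c)^{1/2}\le C,$$

$$\mathbb E|Gg^*-G^\flat\tilde g|\le C\,\mathbb E\big[|G|;|G|>\gamma^{-1}\big]+C\,\mathbb E\big[|G|+\gamma^{-1};\Omega^c\big]\le C\gamma.$$

By the Cauchy–Schwarz inequality, $|\mathbb E\,G^\flat\tilde g-\mathbb E'G^\flat\tilde g|\le C\gamma$ and $\mathbb E'|G^\flat|\le C$.

*Step 3: averaging over the private noise.* Under $\mathbb P'$, given $\mathcal G$ and on $A$, the expression (7) evaluated at $\tilde\tau$ is Gaussian, with variance

$$v=\tfrac13\varepsilon\sigma_1^2\nu_1'(x)^2(\tilde\tau-s)^3\ge C^{-1}\log^{3/2}(1/\varepsilon).$$

Its Fourier series shows that its density modulo one differs from 1 by at most $Ce^{-v}\le C\gamma$. The other arguments of $\tilde g$ are $\mathcal G$-measurable, and $g$ has zero mean in $\theta$. Thus $|\mathbb E'[\tilde g\,|\,\mathcal G]|\le C\gamma$, and so $|\mathbb E'G^\flat\tilde g|\le C\gamma$. Together with Step 2 and (8), this proves the lemma. ∎

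The proof uses the gap between two time scales. The phase integrates the current, so its variance grows as $\varepsilon\delta^3$. The information that reaches the rest of the network grows only as $\varepsilon\delta$. Our choice of $\delta$ makes the first large and the second small, whatever computation the hidden neurons perform.

**The weighted crosscorrelogram.** For a phase filter $\psi$, define

$$S_\psi=\sum_{t_n\in[0,L]}\psi[t_n,Q_n]\,D_n.\tag{9}$$

This is a component of the phase crosscorrelogram in which each postsynaptic spike is weighted by its interval difference. According to (5), a presynaptic spike at time $t_n+v$ contributes $\varepsilon K^w_{Q_n}(v)$ to $D_n$, where

$$K_q^w(v)=\int K_q(v+u)\,w(u)\,du.$$

This kernel is Lipschitz in $(v,q)$ and supported in $[-a,2q]$. Put

$$\Gamma(p,q)=\frac1p\int K_q^w(v)\,\psi(-v/p,p,q)\,dv,\qquad\Delta=\frac1{\sqrt{\varepsilon L}}+\varepsilon^{1/3}\log\frac1\varepsilon,\tag{10}$$

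with $\Gamma=0$ outside $\Pi_1\times\Pi_2$.

**Theorem 1.** *For every network satisfying (A1)–(A3), every phase filter $\psi$ and every $L\ge1/\varepsilon$,*

$$\mathbb E\,\Big|\frac{S_\psi}{\varepsilon L}-\frac1L\sum_{t_n\in[0,L]}\Gamma[t_n,Q_n]\Big|\le C\Delta.\tag{11}$$

*In particular, if there is no synapse from neuron 1 to neuron 2, then $\mathbb E|S_\psi|/(\varepsilon L)\le C\Delta$.*

*Proof.* Write $\psi_n=\psi[t_n,Q_n]$. Each window $[m,m+1)$ contains at most $1+1/q_-$ spikes with $Q_n\in\Pi_2$, and only these spikes matter. For them define

$$G_n=\int K_{Q_n}(u)\,b(t_n+u)\,du+\bar K(Q_n),\qquad\Phi(\theta,p,q)=\sum_{j\in\mathbb Z}K_q^w\big((j-\theta)p\big).$$

The second and third terms of (5) add up to $\varepsilon G_n+\varepsilon\sum_{s'\in\mathcal S_1}K^w_{Q_n}(s'-t_n)$.

Suppose that $\psi_n\ne0$ and that $m$ is calm. By (i), $I_1\in J_1^1$ on $[m-h,m+h]$, so the last sum is bounded. If moreover $O_m$ does not occur, then $V_1(m-h)\ge H_1$. By (ii), the presynaptic spikes in this interval are then located at $t_n+(j-\theta(t_n))P(t_n)+O(\omega_m)$. The sum therefore equals $\Phi[t_n,Q_n]+O(\omega_m)$. Hence

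$$\psi_nD_n=\sqrt\varepsilon\,\psi_n\int\kappa_n\,dM_2+\varepsilon\psi_nG_n+\varepsilon(\psi\Phi)[t_n,Q_n]+z_n,\tag{12}$$

where the remainders $z_n$ in window $m$ have total $L^1$ norm at most $C\varepsilon^{3/2}+C\varepsilon\mathbb P(O_m)$. On calm windows this bound follows from (2), (5) and (A3). On the others it follows from (2), because $D_n$ is bounded and the three explicit terms have $L^2$ norm at most $C\sqrt\varepsilon$. By (6), the remainders contribute at most $C\varepsilon L\gamma$ in all.

Each $\psi_n$ is known at time $t_n$. The first terms of (12) therefore add up to $\sqrt\varepsilon$ times a stochastic integral with bounded predictable integrand. Their sum has $L^2$ norm at most $C\sqrt{\varepsilon L}$.

The substitution $v=(j-\theta)p$ shows that $\int_0^1\psi\Phi\,d\theta=\Gamma$. Thus $\psi\Phi-\Gamma$ is a phase filter. It remains to bound $\varepsilon\sum_mX_m$, where

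$$X_m=\sum_{t_n\in[m,m+1)\cap[0,L]}\Big(\psi_nG_n+(\psi\Phi-\Gamma)[t_n,Q_n]\Big).$$

Enumerate the spikes of this window with $Q_n\in\Pi_2$. Their times, their intervals $Q_n$ and the variables $G_n$ are blind, and $\|G_n\|_2\le C$ by (A3). We apply the lemma to each term, taking $\tau=m$ and $G=0$ when the spike in question does not exist. With $\bar X_m=\mathbb E[X_m|\mathcal F_{m-\delta}]$, the lemma and (6) give

$$\sum_m\mathbb E|\bar X_m|\le C\gamma L.$$

The variables $X_m-\bar X_m$ are bounded in $L^2$ and $\mathcal F_{m+h}$-measurable. They are orthogonal when their indices differ by more than $\delta+h$. Their sum thus has $L^2$ norm at most $C\sqrt{L\delta}\le C\sqrt{L/\varepsilon}$. Adding the contributions and dividing by $\varepsilon L$ gives (11). ∎

The function $\Gamma$ contains only the direct pulse, the response of neuron 2 and the filter. The common noise, the stimuli, the reverse connection and all indirect paths have dropped out, although each can contribute at leading order to the ordinary correlogram.

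Several ingredients have precedents. Nykamp [6] used the dependence of a cell on its own history to distinguish connections from common input. Lepperød *et al.* [10] used refractoriness as an instrumental variable under optogenetic stimulation. Regressions of ISIs on presynaptic spike times were developed and tested numerically in [11]. In Theorem 1 the validity of the instrument is derived from the dynamics, without stimulation or weak coupling, and uniformly over the hidden network.

**The synaptic efficacy and the recording time.** Define the efficacy of the synapse at postsynaptic interval $q$ by

$$e(q)=W\,\nu_2'\big(T_2^{-1}(q)\big).$$

To first order, one presynaptic spike raises the frozen firing rate of neuron 2 by $\varepsilon e(q)$, for a time $1/\varepsilon$. Thus $e(q)$ is the number of extra spikes it produces at that gain.

Let $\chi(p,q)\ge0$ be a nonzero Lipschitz function supported in $\Pi_1\times\Pi_2$. The observable number $n_\chi=\sum_{t_n\in[0,L]}\chi[t_n,Q_n]$ counts the usable spikes. For a Lipschitz periodic function $g(\theta)$ of zero mean, put

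$$\hat e(\chi,g)=\frac{S_\psi}{\varepsilon\,n_\chi},\qquad\psi(\theta,p,q)=-\frac p{q^3}\,\chi(p,q)\,g(\theta).\tag{13}$$

The estimated jump in rate, $\varepsilon\hat e$, can be computed without knowing $\tau_s$.

**Theorem 2.** *Assume (A1)–(A3), $L\ge1/\varepsilon$ and $\lambda>0$.*

*(a) Suppose that $p_->a+2q_+$. Choose $g$ equal to 1 on the arc $[-2q_+/p_-,\,a/p_-]$. Let $\bar e$ be the mean of $e(Q_n)$ with weights $\chi[t_n,Q_n]$. Then*

$$\mathbb E\big[\,|\hat e(\chi,g)-\bar e|\,;\ n_\chi\ge\lambda L\big]\le C\Delta/\lambda.$$

*(b) Let the ranges $\Pi_k$ be arbitrary, let $q_0$ be interior to $\Pi_2$, and let $\alpha>0$. There are finitely many pairs $(\chi_j,g_j)$, depending only on $\alpha$, $q_0$, $a$ and the ranges, such that*

$$\mathbb E\Big[\,\Big|\sum_j\hat e(\chi_j,g_j)-e(q_0)\Big|\,;\ \min_jn_{\chi_j}\ge\lambda L\Big]\le C\alpha+C_\alpha\Delta/\lambda,$$

*where $C$ does not depend on $\alpha$.*

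*(c) Suppose that the recorded cells are LIF neurons, $F_k=-V+I$, with initial potentials at least $-\Lambda$ and bounded drives $|\beta_k+I_k|\le\Lambda$. For every $\chi$ there is a $\lambda>0$ such that $\mathbb P(n_\chi\ge\lambda L)\to1$ as $\varepsilon\to0$ and $\varepsilon L\to\infty$, uniformly over such networks.*

*Proof.* (a) The arc has length less than one, so such a $g$ exists. For $(p,q)\in\Pi_1\times\Pi_2$ we have $g(-v/p)=1$ on the support of $K_q^w$. By (4), $\int K_q^w=-q^3e(q)$. Hence $\Gamma=\chi e$, and Theorem 1 applies.

(b) Consider a signed measure on $[-a,2q_+]$ that is orthogonal to $\cos(2\pi v/p)$ and $\sin(2\pi v/p)$ for all $p$ interior to $\Pi_1$. Its Fourier transform is entire and vanishes on an interval, so the measure is zero. By the Hahn–Banach theorem, there are finitely many interior points $p_j$ and functions $g_j(\theta)=a_j\cos2\pi\theta+b_j\sin2\pi\theta$ such that

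$$\Big|\sum_jg_j(-v/p_j)-1\Big|\le\alpha\quad\text{on }[-a,2q_+].$$

Take $\chi_j$ supported within distance $\alpha/\sum_i\|g_i\|_\infty$ of $(p_j,q_0)$. By Theorem 1, up to an error $C_\alpha\Delta/\lambda$, the estimate $\hat e(\chi_j,g_j)$ is an average of $-q^{-3}\int K_q^w(v)\,g_j(-v/p)\,dv$ over points of this support. Replacing these points by $(p_j,q_0)$ changes the sum over $j$ by at most $C\alpha$. The result differs by at most $C\alpha$ from $-q_0^{-3}\int K^w_{q_0}=e(q_0)$.

(c) Divide the recording into epochs of length $1/\varepsilon$. In the time $\varepsilon t$, the pair $I=(I_1,I_2)$ is an Ornstein–Uhlenbeck process with an additional bounded drift. Its noise is uniformly nondegenerate, since $c_{11}c_{22}-c_{12}^2\ge\sigma_1^2c_{22}$. It differs from the pure Ornstein–Uhlenbeck process by a bounded term and a decaying initial term. Chebyshev's inequality for the average square of the pure process gives a constant $C_1$ such that, with probability tending to one, at least half of the epochs begin with $|I|\le C_1$.

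Choose a small open box of currents on which $\chi(T_1,T_2)$ is bounded below by a positive constant. Call an epoch successful if $I$ stays in this box during its second half. Given the past, an epoch that begins with $|I|\le C_1$ succeeds with probability at least some $p_0>0$. This follows from the full support of the Ornstein–Uhlenbeck law and Girsanov's theorem for a bounded drift. By Azuma's inequality, a fraction at least $p_0/4$ of the epochs succeed, with probability tending to one.

Finally, $y=(H_k-V_k)_+$ satisfies $\dot y\le-y+(H_k-I_k)_+$, so $\mathbb Ey\le C$. In all but an expected fraction $O(\varepsilon)$ of the epochs, both potentials therefore exceed $H_k-1/\varepsilon$ at the midpoint. If such an epoch succeeds, both cells fire regularly after a further time $O(\log(1/\varepsilon))$, and the epoch adds at least $1/(C\varepsilon)$ to $n_\chi$. ∎

For LIF neurons $T_k(U_k)=(r_k,\infty)$, so the ranges required in (a) can always be chosen. Part (c) covers both the subthreshold and the suprathreshold regimes of [7], although $\lambda$ may be small. The drives are bounded if, for example, the stimuli are bounded, all refractory periods are bounded below by a positive constant, and $\sum_l\|w_{kl}\|_\infty$ is bounded for $k=1,2$.

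In case (a), $\bar e$ is $W$ times a mean gain, and this gain is at least a constant $\nu'_->0$. Declare a synapse when $|\hat e|>\nu'_-W_0/2$. This test separates $W=0$ from $|W|\ge W_0$ with error probability at most

$$\frac{C\Delta}{\lambda W_0}+\mathbb P(n_\chi<\lambda L).$$

In the setting of (c), a recording time of order $\tau_s/W_0^2$ therefore suffices for small $W_0$, provided that $W_0$ exceeds a large multiple of $\gamma$. This order cannot be improved.

**Proposition.** *Take any network (1) with $r_1>0$ and $w_{21}=0$. Compare it with the same network with $w_{21}=Ww_0$, where $w_0$ is a fixed pulse of unit area. Suppose that all currents, potentials, spikes and external signals are observed up to time $L+h$, with $L\ge1/\varepsilon$, and that all other parameters are known. The two error probabilities of any test add up to at least $1-C_0|W|\sqrt{\varepsilon L}/\sigma_2$, where $C_0$ depends only on $w_0$ and $r_1$.*

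*Proof.* The second network is obtained from the first by adding to $B_2$ the drift $\sqrt\varepsilon\,W\sigma_2^{-1}\sum_{s\in\mathcal S_1}w_0(t-s)$. The sum is bounded because $r_1>0$, and the total duration is at most $3L$. By Girsanov's theorem, the relative entropy of the observed laws is at most $2C_0^2W^2\varepsilon L/\sigma_2^2$. Pinsker's inequality gives the claim. ∎

In the setting of (a) and (c), with $\sigma_2$ fixed and weights above the floor $\gamma$, two spike trains thus detect a synapse as quickly, up to a constant factor, as a complete intracellular recording.

**The fraction of common noise.** We now estimate $c=c_{12}/\sqrt{c_{11}c_{22}}$, which is the fraction $\sigma_c^2/\sigma^2$ of [7]. It refers to the shared white noise in (1), and does not count shared stimuli or recurrent input.

Divide $[0,L]$ into blocks of length $\ell$, with $L/\ell$ an integer. Keep a block if, at its beginning, each recorded neuron has its last ISI in $\Pi_k$ and has been silent for at most twice that ISI. For a kept block and $k,l\in\{1,2\}$, form

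$$A_{kl}=\sum_{n,n'}D_n^kD_{n'}^l\,\mathbf 1\big\{(t_n^k,t_{n+2}^k]\cap(t_{n'}^l,t_{n'+2}^l]\ne\emptyset\big\},\tag{14}$$

where the spikes $t_n^k$ and $t_{n'}^l$ lie in the block. Let $\Psi(A)=A_{12}/\sqrt{A_{11}A_{22}}$, clipped to $[-2,2]$ and set to zero unless $A_{11},A_{22}>0$. Let $\hat c$ be the mean of $\Psi(A)$ over the kept blocks.

Summing products over overlapping intervals is the device of Hayashi and Yoshida for asynchronously observed diffusions [12]. Averaging a function of local covariances over blocks follows [13]. These methods apply to spike times because the kernels in (3) add up to $T'(I)$, whatever the neuron model.

**Theorem 3.** *Assume (A1), (A3) and $1\le\ell\le1/\varepsilon$. Let $E_\lambda$ be the event that a fraction at least $\lambda>0$ of the blocks is kept. Then*

$$\mathbb E\big[\,|\hat c-c|\,;E_\lambda\big]\le\frac C\lambda\Big(\frac1{\sqrt L}+\frac1\ell+\varepsilon\ell\Big).$$

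*Proof.* The bound is trivial for $\ell<h$, so let $\ell\ge h$. Consider the block $[s,s+\ell)$ and put $x_k=I_k(s)$. By (i)–(iii), outside an event of probability $C\varepsilon^2$, a kept block has $x_k\in J_k^1$ and $V_k(s)\ge H_k$ for both cells. We work on the $\mathcal F_s$-event that the block is kept and has these properties.

Let $\pi_k:\mathbb R\to J_k^3$ be smooth, with bounded derivatives, and equal to the identity on $J_k^2$. Keeping the true currents, replace the recorded cells after time $s$ by copies driven by $\pi_k(I_k)$. By (iii), this changes (14) with probability at most $C(\varepsilon\ell)^2$. The copies have ISIs bounded above and below. They satisfy (3) without stopping, with $T_k$ and $R_k$ composed with $\pi_k$, and we keep the same notation.

Put $\xi_n^k(t)=\int^t\kappa_n^k\,dM_k$. By (3),

$$D_n^k=\sqrt\varepsilon\,\xi_n^k(\infty)+O\Big(\varepsilon\int_{t^k_n}^{t^k_{n+2}}(1+|\beta_k|)\Big).$$

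There is a bounded number of overlapping pairs per unit time. By (A3), replacing each $D_n^k$ by its first term thus changes $A_{kl}$ by at most $C\varepsilon^{3/2}\ell$ in $L^2$.

For two such martingales $\xi=\xi_n^k$ and $\xi'=\xi_{n'}^l$,

$$\xi(\infty)\xi'(\infty)=c_{kl}\int\kappa_n^k\kappa_{n'}^l\,dt+\int\xi\,d\xi'+\int\xi'\,d\xi.$$

The last two integrands vanish until both intervals have begun, and at that moment it is known whether they overlap. These integrals can therefore be multiplied by the indicator in (14) and remain martingales. At any time only a bounded number of them are active. Their sum has zero mean given $\mathcal F_s$ and $L^2$ norm at most $C\sqrt\ell$.

The first term vanishes for intervals that do not overlap. Moreover, $\sum_n\kappa_n^k=T_k'(I_k)$ on the block, except within a bounded distance of its ends. The first terms thus add up to $c_{kl}\int_s^{s+\ell}T_k'(I_k)T_l'(I_l)\,dt+O(1)$.

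Let $y_k$ be the block average of $T_k'(I_k)/T_k'(x_k)-1$. By (iii), $\|y_k\|_4\le C\sqrt{\varepsilon\ell}$. Using (iii) for the quadratic term, and $2\sqrt\varepsilon\le\varepsilon\ell+1/\ell$, we obtain

$$\frac{A_{kl}}{\varepsilon\ell\,T_k'(x_k)T_l'(x_l)}=c_{kl}(1+y_k+y_l)+N_{kl}+O_{L^2}\Big(\varepsilon\ell+\frac1\ell\Big),$$

where $\mathbb E[N_{kl}|\mathcal F_s]=0$ and $\|N_{kl}\|_2\le C\ell^{-1/2}$.

The normalization on the left does not change $\Psi$, because both $T_k'$ are negative. The function $\Psi$ is bounded, and smooth near the matrix $(c_{kl})$, so its first-order Taylor remainder there is globally quadratic. By scale invariance, its derivative $\Psi'$ annihilates the matrix $\big(c_{kl}(y_k+y_l)\big)$. Hence

$$\Psi(A)-c=\Psi'\cdot(N_{kl})+O_{L^1}(\varepsilon\ell+1/\ell).$$

Set $N_{kl}=0$ outside the event on which we worked. It is $\mathcal F_{s+\ell+h}$-measurable, so the terms from nonadjacent blocks are orthogonal. The sum of $\Psi(A)-c$ over the kept blocks therefore has $L^1$ norm at most $C(L/\ell)(L^{-1/2}+\varepsilon\ell+1/\ell)$. On $E_\lambda$ we divide this sum by at least $\lambda L/\ell$. ∎

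For $L\le1/\varepsilon$, a choice of $\ell$ of order $\sqrt L$ gives an error of order $L^{-1/2}$. A single episode of joint firing of duration $\tau_s$ thus yields $c$ with error $O(\sqrt\varepsilon)$. No calibration curve is needed, and the two cells may be connected.

**The role of the assumptions.** Private noise cannot be dispensed with in Theorem 1. If $\sigma_1=0$ and neuron 1 has no recurrent input, its spike train is external, and a stimulus $\mu_2$ can imitate the synapse exactly. If a hidden target of neuron 1 has no noise, it can read the spikes from its current and relay them, which imitates a delayed synapse.

It is also necessary to go beyond the adiabatic order. Let neuron 1 be a perfect integrator with $\nu_1(x)=x$, started at reset. Let $I_1=\mu+Y+Y^c$, where $Y$ and $Y^c$ are its filtered private and common noises, of equal variance. Take $B_2^c=0$ and compare two circuits:

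- In the first there is no synapse, and $\mu_2=\mu+2Y^c$.
- In the second $W=1$, and $\mu_2$ is an independent process with the law of $Y^c-Y$.

Since $Y^c-Y$ is independent of $I_1$, we can couple the circuits so that $\mu_2=Y^c-Y$ in the second. The inputs to neuron 2 then differ by $\sum_{s\in\mathcal S_1}w(t-s)-I_1(t)$. The integral of this difference stays bounded as long as $I_1$ remains in a compact subset of $(0,\infty)$. During that time the recorded currents differ by $O(\varepsilon)$, and the adiabatic rates of the two circuits have the same limit. The synapse shows only in the ripple of size $\varepsilon$, which (9) extracts.

Our results are asymptotic. The floor $\varepsilon^{1/3}\log(1/\varepsilon)$ decreases slowly. We have not shown that it is optimal, and we make no claim about accuracy when $\tau_s$ is comparable to $\tau_m$. Recorded cells with adaptation variables or unfiltered noise are not covered. Within these limits, the random phases that make slow-synapse correlograms broad also make it possible to test a direct connection without observing the rest of the circuit.

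---

[1] D. H. Perkel, G. L. Gerstein and G. P. Moore, Biophys. J. **7**, 419 (1967).

[2] C. D. Brody, Neural Comput. **11**, 1537 (1999).

[3] A. Das and I. R. Fiete, Nat. Neurosci. **23**, 1286 (2020).

[4] J. Platkiewicz, Z. Saccomano, S. McKenzie, D. English and A. Amarasingham, J. Comput. Neurosci. **49**, 131 (2021); Z. Saccomano, S. McKenzie, H. G. Rotstein and A. Amarasingham, arXiv:2405.02786.

[5] A. J. Wakhloo and S. Mizera, arXiv:2611.21592.

[6] D. Q. Nykamp, SIAM J. Appl. Math. **68**, 354 (2007).

[7] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. **96**, 028101 (2006); arXiv:0710.2301.

[8] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. **92**, 028102 (2004).

[9] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. (Springer, 1991).

[10] M. E. Lepperød, T. Stöber, T. Hafting, M. Fyhn and K. P. Kording, PLoS Comput. Biol. **19**, e1011574 (2023).

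[11] R. Cestnik and M. Rosenblum, Phys. Rev. E **96**, 012209 (2017); J. Casadiego, D. Maoutsa and M. Timme, Phys. Rev. Lett. **121**, 054101 (2018).

[12] T. Hayashi and N. Yoshida, Bernoulli **11**, 359 (2005); Stochastic Process. Appl. **121**, 2416 (2011).

[13] J. Jacod and M. Rosenbaum, Ann. Statist. **41**, 1462 (2013).
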